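\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}

\title{\sffamily\bfseries A percolation threshold separates logarithmic from power-law exploration in optimal foraging on a replenishing grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An animal living on renewable food must decide how much of its landscape to explore and how much to keep using. We determine both for a forager maximizing expected intake over a long lifetime $T$. Patches lie on a square grid, have independent bounded capacities that are hidden from the forager, deplete through random encounters, and regrow exponentially between visits. We assume that the best number of items to take from a full patch of the richest type is unique. The outcome turns on whether the fraction $p$ of such patches exceeds the site percolation threshold, although travel is unobstructed. Above the threshold, the food lost relative to an ideal landscape and the mean number of patches explored are both of order $\log T$. Below it, both are $T^{\alpha+o(1)}$ with $\alpha=c/(c+\kappa)$, where $c$ is the exponential rarity of long corridors of rich patches and $\kappa$ is an explicit measure of recovery per visit. In this regime every forager attaining the optimal exponent makes almost all its visits to only $T^{o(1)}$ patches. Knowing $p$ in advance does not improve the exponent, whereas a map lowers it to $c/(c+2\kappa)$. The same laws hold for deterministic feeding with finitely many patch types.
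\end{abstract}

\renewcommand{\abstractname}{Author summary}
\begin{abstract}
\noindent
Many animals have seen far more places than they regularly use. We ask whether the need for food can explain this, using a model in which patches of unknown quality sit on a grid and regrow after being eaten. A good home is a circuit of rich patches long enough for each to recover before the animal returns. Where rich patches are common, such circuits are easy to find and little exploration is needed. Where they are scarce, each extra patch in a circuit makes it better by a fixed factor and harder to find by another. We prove that these two factors set how the area explored by a long-lived optimal forager grows with its lifetime, and that it feeds almost entirely in a tiny part of that area.
\end{abstract}

\section{Introduction}

A forager whose food regrows can return to patches it knows or look for better ones. Classical patch theory prescribes when to leave a patch, but offers a fresh one after every departure~\cite{charnov,oaten,iwasa,mcnamara}. Models with renewal show that repeated circuits, or traplines, harvest efficiently~\cite{possingham,ohashi}, and that movement guided by memory can produce a home range~\cite{vanmoorter,spencer} or very slow spreading~\cite{boyer}. In human movement the number of places visited grows as a sublinear power of time, a law modeled by postulating a declining tendency to explore~\cite{song}. These accounts leave open how much an animal \emph{should} explore when it is free to use any strategy.

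Kilpatrick and El Hady~\cite{source} posed the problem as one of learning an environment while exploiting it. In their replenishing arena, finitely many patches are separated by equal travel times, and an agent compares the recovered rate of a known patch with the expected rate of an unvisited one. Slow recovery drives this agent over the whole arena and fast recovery locks it onto a few rich patches. They name the interaction of exploration and route planning in space as an open direction. Their agent also looks only one visit ahead, so it is not clear whether lock-in survives when intake is maximized over a lifetime. Bandit theory has treated an unlimited supply of options~\cite{berry,kim} and options that recover~\cite{kleinberg}, but in those models the options have no locations.

We place depleting and replenishing patches on a square grid with independent random capacities, the neutral model of landscape ecology~\cite{gardner}, and optimize over all policies. The forager chooses its route and departure times and learns only from the food it finds. Capacities are bounded, regrowth is exponential, and we exclude the finitely many travel times at which two count rules tie. All results concern long lifetimes $T$.

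Our main result is the exact exponent of the cost of learning such a landscape, together with the behavior needed to attain it. When the richest patches percolate, an optimal forager loses an amount of food of order $\log T$ and explores as many patches. When they are below the percolation threshold, it loses $T^{\alpha+o(1)}$, explores $T^{\alpha+o(1)}$ patches and feeds almost entirely in $T^{o(1)}$ of them. The exponent $\alpha$ falls continuously from one to zero as replenishment quickens. A power-law range and a small core area thus both follow from maximizing intake, with no assumed preference for familiar places.

\section{Model}

{\em Landscape.} There is one patch at each point $x\in\Z^2$. Capacities $m_x\in\{0,\dots,m\}$, counted in food chunks, are independent and identically distributed. A patch is \emph{high} if $m_x=m$, which has probability $p\in(0,1)$. The rest of the distribution is arbitrary. The forager may fly from any patch $x$ to any other patch $y$ in time $\tau|x-y|$, where $|\cdot|$ is Euclidean distance. Its life begins with a flight of duration $\tau$ to the origin.

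{\em Encounters and regrowth.} All patches start full. In a patch holding $j$ chunks the forager finds and eats one at rate $\rho j$, as in~\cite{source}. While it is away, each missing chunk regrows independently at rate $r$, so the mean stock follows the exponential recovery of~\cite{source}. The parameters $\rho,r,\tau$ are positive. The forager observes its position, the time and its own encounters. A \emph{policy} is any rule, possibly randomized, that chooses departure times and destinations from these observations. Visits of zero duration are allowed. A policy may depend on $T$, on the parameters and on the distribution of capacities, and we do not limit memory or computation.

{\em Loss.} If every patch were high and full, the best intake rate would be
\begin{equation}
R=\max_{0\le j<m}\ \frac{m-j}{\tau+\sum_{i=j+1}^{m}(\rho i)^{-1}}, \label{rate}
\end{equation}
attained by a count rule~\cite{iwasa,source}. We assume throughout that the maximizer $m_\theta$ is unique, which for given $m$ excludes finitely many values of $\rho\tau$. Writing $G(T)$ for the chunks eaten by time $T$, the \emph{loss} of a policy is
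\[
L(T)=RT-\E\,G(T).
\]
The expectation includes the landscape. Minimizing loss is the same as maximizing expected intake, and we write $L^*(T)$ for the infimum over policies. The \emph{range} $S(T)$ is the number of distinct patches visited by time $T$.

{\em Recovery per visit.} Under the count rule, the time $D$ spent in a full high patch is a sum of independent exponential times with rates $\rho(m_\theta+1),\dots,\rho m$. A chunk missing elsewhere fails to regrow during one such visit and one flight between neighbors with probability $e^{-\kappa}$, where
\begin{equation}
\kappa=-\log\E\,e^{-r(\tau+D)}=r\tau+\sum_{i=m_\theta+1}^{m}\log\Big(1+\frac{r}{\rho i}\Big). \label{kappa}
\end{equation}

{\em Corridors and loops.} A \emph{corridor} is a self-avoiding nearest-neighbor path of high patches, and a \emph{loop} is a nearest-neighbor cycle of distinct high patches. The \emph{depth} of a patch is the largest number of steps in a corridor starting there, or zero if the patch is not high. Let $a_n$ be the probability that the origin has depth at least $n$, and define
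\begin{equation}
c=c(p)=-\lim_{n\to\infty}\frac1n\log a_n. \label{cdef}
\end{equation}
Let $p_c\approx0.593$ be the site percolation threshold of the grid and $\mu\approx2.638$ the exponential growth rate of its number of self-avoiding paths.

\begin{proposition}\label{prop}
The limit in Eq.~(\ref{cdef}) exists and is continuous and nonincreasing in $p$. It is positive exactly when $p<p_c$, and then
\[
\log\frac{1}{\mu p}\le c(p)\le\log\frac{p_c}{p}.
\]
A given $n\times n$ square contains a loop of more than $n$ patches with probability at least $e^{-cn-o(n)}$.
\end{proposition}

\section{Results}

All proofs are in Methods. Limits are taken as $T\to\infty$ with the other parameters fixed.

\subsection{The cost of learning changes form at the percolation threshold}

\begin{theorem}\label{main}
For every $p\in(0,1)$,
\begin{equation}
L^*(T)=T^{\alpha+o(1)},\qquad \alpha=\frac{c(p)}{c(p)+\kappa}. \label{alpha}
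\end{equation}
Thus $0<\alpha<1$ for $p<p_c$ and $\alpha=0$ for $p\ge p_c$. A single policy, depending only on $m,\rho,r,\tau$, has loss $T^{\alpha+o(1)}$ for every distribution of capacities. For $p>p_c$ the least loss is $L^*(T)=\Theta(\log T)$.
\end{theorem}

{\em Where the exponent comes from.} On a loop of $n$ patches the forager finds food still missing on a fraction of about $e^{-\kappa n}$ of its visits. Finding such a loop takes about $e^{cn}$ exploratory visits. The two costs, $Te^{-\kappa n}$ and $e^{cn}$, balance at
\begin{equation}
n_T=\frac{\log T}{c+\kappa}. \label{nT}
\end{equation}
The theorem says that nothing else improves this exponent, including following promising leads, waiting for food to regrow, or changing route after an unusually quick lap.

{\em Depletion certifies a patch.} A visit that yields $m$ chunks proves the patch is high. We \emph{test} a fresh patch by feeding there for a time $h$, and call it \emph{certified} if it yields $m$ chunks. Patches are certified independently with probability
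\begin{equation}
p_h=p\,(1-e^{-\rho h})^m, \label{cert}
\end{equation}
which tends to $p$ as $h$ grows.

{\em The composition need not be estimated.} The single policy of Theorem~\ref{main} works in rounds. In round $j$ it tests, for a time $j/\rho$ each, all untested patches among the $M_j$ patches of the square $[-2^j,2^j]^2$. If it knows a loop of certified patches, it goes to a longest one, of length $n_j$, and makes $\lceil M_je^{\kappa n_j}/n_j\rceil$ feeding visits around it. Each visit follows the count rule with a time limit (Lemma~\ref{looplem}). The policy uses neither $p$ nor $T$.

{\em The power law is an effect of space.} If infinitely many patches were all a time $\tau$ apart, any $n$ certified patches would form a loop, and the least loss would be $\Theta(\log T)$ for every $p$ (Methods). On the grid every detour costs time on every lap, so connectivity matters even to a forager that can fly over poor patches.

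\subsection{Efficient foragers range widely and feed narrowly}

The loss also constrains behavior. The next result applies to any family of policies with the optimal exponent, and so to any that come within one chunk of maximal expected intake.

\begin{theorem}\label{range}
Let $p<p_c$ and suppose $L(T)\le T^{\alpha+o(1)}$. For every $\varepsilon\in(0,1)$, with probability tending to one:
\begin{enumerate}
\item[(a)] the range satisfies $T^{\alpha-\varepsilon}\le S(T)\le T^{\alpha+\varepsilon}$;
\item[(b)] at least a fraction $1-\varepsilon$ of all visits go to a set of at most $T^{\varepsilon}$ patches, each with depth between $(1-\varepsilon)n_T$ and $(1+\varepsilon)n_T$.
\end{enumerate}
If instead $p>p_c$ and $L(T)=O(\log T)$, then $\E\,S(T)=\Theta(\log T)$.
\end{theorem}

{\em A marginal value rule for exploration.} Eliminating $c$ between Eqs.~(\ref{alpha}) and~(\ref{nT}) gives, below the threshold,
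\begin{equation}
S(T)/T=e^{-\kappa n_T}\,T^{o(1)}. \label{mvt}
\end{equation}
To leading exponential order, the fraction of visits that go to new patches equals the chance that an eaten chunk is still missing after $n_T$ visits. By part (b), $n_T$ can be read from the depth of the patches the forager mostly uses. The relation therefore links measurable quantities and does not involve $p$.

\subsection{The price of lock-in and the value of a map}

We now restrict how far the forager may range, or give it a \emph{map} showing every capacity in advance. A map does not show current stocks.

\begin{theorem}\label{info}
\begin{enumerate}
\item[(a)] Let $p<p_c$ and $0\le\beta\le\alpha$. The least loss among policies with $\E\,S(T)\le T^\beta$ is $T^{1-\beta\kappa/c+o(1)}$.
\item[(b)] With a map, the least loss is $T^{c/(c+2\kappa)+o(1)}$ for $p<p_c$, and is bounded for $p>p_c$.
\end{enumerate}
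\end{theorem}

Below the threshold, a forager whose mean range grows more slowly than every power of $T$ therefore loses $T^{1-o(1)}$, however fast the patches recover. The two kinds of knowledge also have different values. Knowing how common high patches are leaves the exponent unchanged, while knowing where they are lowers it.

\subsection{Deterministic feeding and continuous quality}

The replenishing arena of~\cite{source} is analyzed in a deterministic limit. The intake rate $\lambda$ obeys $\dot\lambda=-\rho\lambda$ during a visit and relaxes to the patch's cap at rate $r$ between visits, and the cap is read on entry. Let $\lambda_H>0$ be the largest possible cap. The marginal value dwell time $\bar T$ solves $\rho(\bar T+\tau)=e^{\rho\bar T}-1$, and we set
\[
R=\lambda_He^{-\rho\bar T},\qquad \kappa=r(\bar T+\tau).
\]

\begin{theorem}\label{det}
Consider the deterministic model on the grid, with independent and identically distributed caps in $[0,\lambda_H]$.
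\begin{enumerate}
\item[(a)] If caps take finitely many values and equal $\lambda_H$ with probability $p\in(0,1)$, then Theorems~\ref{main}--\ref{info} hold, with $\lambda_H$ in place of $m$.
\item[(b)] If a cap exceeds $\lambda_H-u$ with probability $u^{b+o(1)}$ as $u\to0$, for some $b>0$, then
\[
L^*(T)=T\exp\Big[-(1+o(1))\sqrt{(\kappa/b)\log T}\Big].
\]
\end{enumerate}
\end{theorem}

{\em Noise widens the optimal range.} By Jensen's inequality, Eq.~(\ref{kappa}) is strictly smaller than $r(\tau+\E D)$. At equal mean dwell time, random encounters therefore give a larger $\alpha$ for every $p<p_c$. Simulations in~\cite{source} found an effect in the same direction for their one-step rule. Here it arises because occasional quick laps account for most of the missing food. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Landscape & Least loss & Optimal range & Least loss with a map\\
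\midrule
Connected, $p>p_c$ & $\Theta(\log T)$ & $\Theta(\log T)$ in mean & bounded\\
Fragmented, $p<p_c$ & $T^{c/(c+\kappa)+o(1)}$ & $T^{c/(c+\kappa)+o(1)}$ & $T^{c/(c+2\kappa)+o(1)}$\\
\bottomrule
\end{tabular}
\caption{{\bf Loss and range on either side of the threshold,} for finitely many patch types.}
\label{tab}
\end{table}

\section{Discussion}

Replenishment does govern how much of a landscape a forager comes to know, as Kilpatrick and El Hady proposed~\cite{source}. For a lifetime maximizer on a fragmented grid it does so through a continuously varying exponent, and no finite recovery rate keeps the optimal range bounded. The sharp transition is controlled by composition. A long-lived forager learns least about the landscapes in which rich patches are well connected, because it soon finds a loop that meets its needs.

Song and colleagues~\cite{song} obtain a range growing as $t^{1/(1+\gamma)}$ by assuming that the probability of exploring falls as $S^{-\gamma}$. Eq.~(\ref{alpha}) has this form with $\gamma=\kappa/c$, so in our model such an exponent is a consequence of optimality. We do not claim that it explains their data. The balance between exponentially rare regions and exponentially long time scales is familiar from Griffiths phases of disordered systems~\cite{noest}. The new step is a bound showing that an agent which searches, infers and plans without restriction is held to that balance.

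The results have several limits. Below the threshold we determine exponents but not the factors $T^{o(1)}$, and we have no closed form for $c(p)$. At $p=p_c$ we show only that the loss lies between a multiple of $\log T$ and $T^{o(1)}$. The power law needs a positive fraction of patches of the best type, as Theorem~\ref{det}(b) shows. Irregular spacing, correlated capacities and competitors are not covered, and we have not estimated how long a lifetime must be for the limits to be accurate. Arrays of refilling feeders, where spacing, composition and recovery are under experimental control, are the natural place to examine Eq.~(\ref{mvt}).

\section*{Methods}

The letter $C$ denotes positive constants that may change from line to line. They depend on the model parameters and on any fixed test time, but not on $T$, $n$ or the policy being bounded. Given $n$, a patch is \emph{deep} if its depth is at least $n$ and \emph{shallow} otherwise.

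\subsection*{Facts from percolation}

The \emph{matching lattice} is the grid with diagonal neighbors added. We use four published facts about independent site percolation.
\begin{enumerate}
\item[(F1)] On either lattice, below its threshold, the size of the cluster of a given site has an exponential tail~\cite{kesten,antunovic}.
\item[(F2)] The threshold of the matching lattice is $1-p_c$~\cite{russo,kesten}.
\item[(F3)] If a finite set is connected in one lattice, its outside neighbors in that lattice contain a cycle of the other lattice that surrounds it~\cite[Ch.~2]{kesten}.
\item[(F4)] For increasing events depending on finitely many sites, the probability that they all occur using disjoint sets of sites is at most the product of their probabilities~\cite{bk}.
\end{enumerate}

\subsection*{Corridors and loops are equally rare}

We prove Proposition~\ref{prop} by adapting classical arguments for self-avoiding walks~\cite{hammersley,hw}. Long paths and cycles in percolation were studied by Grimmett~\cite{grimmett}.

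A \emph{bridge} is a self-avoiding path $x_0,\dots,x_k$, $k\ge1$, whose first coordinates satisfy $x_0^{(1)}<x_i^{(1)}\le x_k^{(1)}$ for all $i\ge1$. Let $B(k,z)$ be the probability that some $k$-step bridge from $0$ to $z$ has $x_1,\dots,x_k$ high. We show that the limit in Eq.~(\ref{cdef}) equals
\[
c=\inf_{k,z}\big[-k^{-1}\log B(k,z)\big]\in[0,-\log p].
\]

{\em Upper bound.} Given an $n$-step corridor, let $x_u$ be its last point with smallest first coordinate. The two paths
\[
x_u,x_{u+1},\dots,x_n\qquad\text{and}\qquad x_u-(1,0),\,x_u,\,x_{u-1},\dots,x_0
\]
each stay strictly to the right of their starting point. Cut each at its last rightmost point, then at the last leftmost point of the remainder, and so on. The pieces are bridges or reflected bridges, with strictly decreasing widths along each path. There are thus $O(\sqrt n)$ pieces, and each site of the corridor is a non-initial site of exactly one. Their lengths and endpoints can be chosen in $e^{O(\sqrt n\log n)}$ ways. By (F4), $a_n\le e^{-c(n+1)+O(\sqrt n\log n)}$.

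{\em Lower bound.} Fix $\eta>0$ and choose $k,z$ with $B(k,z)\ge e^{-(c+\eta)k}$. Put $u=\lceil n/(2k)\rceil$. Require a high $k$-step bridge from $(i-1)z$ to $iz$ for each $i=1,\dots,u$, and a second such chain shifted upward by $2k+1$. Join the two starting points by $2k+2$ high sites in column $0$. Join the two endpoints through $2k+2$ high sites in the column just to their right. These requirements concern disjoint sets of sites, so they hold with probability $B(k,z)^{2u}p^{4k+4}$. They produce a loop of more than $n$ patches through the origin, lying in a fixed $n\times n$ square when $n$ is large. Letting $\eta\to0$ proves the claim about loops and gives $a_n\ge e^{-cn-o(n)}$.

{\em Dependence on $p$.} For $p'<p$, retain each high patch independently with probability $p'/p$. This shows $a_n(p)\ge a_n(p')\ge(p'/p)^{n+1}a_n(p)$, so
\[
c(p)\le c(p')\le c(p)+\log(p/p').
\]
Hence $c$ is continuous and nonincreasing. For $p>p_c$ the $a_n$ are bounded away from zero, so $c=0$. It follows that $c(p')\le\log(p_c/p')$ for $p'\le p_c$. Positivity below $p_c$ follows from (F1), and a union bound over paths gives $c\ge-\log(\mu p)$. \qed

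\medskip
We will use the following consequence. If patches are certified with probability at least $p'$ in a region containing $M/(Cn^2)$ disjoint $n\times n$ squares, then
\begin{equation}
\Prob(\text{no certified loop of at least $n$ patches})\le\exp\big[-Me^{-c(p')n-o(n)}\big]. \label{search}
\end{equation}

\subsection*{Loss as accumulated waste}

In the spirit of McNamara's potential function~\cite{mcnamara}, define
\[
V(j)=\sum_{i=1}^{j}\Big(1-\frac{R}{\rho i}\Big)_+ .
\]
Eq.~(\ref{rate}) and the uniqueness of $m_\theta$ give $V(m)=R\tau$ and $\rho m_\theta<R<\rho(m_\theta+1)$. The \emph{waste} $W(t)$ starts at zero and increases
\begin{itemize}
\item at rate $R$ during the part of any flight beyond its first $\tau$ time units;
\item by $V(m)-V(j)$ on arrival at a patch holding $j$ chunks;
\item at rate $(R-\rho j)_+$ while in a patch holding $j$ chunks;
\item by $V(j)$ on departure from a patch holding $j$ chunks.
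\end{itemize}
Let $\Phi(t)=V(j)$ while the forager is in a patch holding $j$ chunks, and $\Phi(t)=R\min(u,\tau)$ at time $u$ into a flight. The process $G+\Phi+W-Rt$ is unchanged by flights, arrivals and departures. Within a patch its drift is
\[
\min(\rho j,R)+(R-\rho j)_+-R=0 .
\]
Its jumps and jump rates are bounded, so it is a martingale and
\begin{equation}
\E\,W(T)\le L(T)\le\E\,W(T)+R\tau. \label{waste}
\end{equation}
Over any interval of length $t$ the waste grows by at most $3Rt+2R\tau$.

The waste of a visit includes that of the flight leading to it. Call time spent in a patch holding at most $m_\theta$ chunks \emph{overstay}, and put
\[
w=\min\big\{(\sqrt2-1)R\tau,\ V(m)-V(m-1),\ V(m_\theta+1),\ R-\rho m_\theta\big\}>0.
\]
Suppose a run of visits wastes less than $w$ in total. Then all its flights join neighbors, all its arrivals find $m$ chunks, all its departures leave at most $m_\theta$, and its total overstay is less than one time unit.

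\subsection*{The cost of returning early}

We construct the process from independent random variables. In visit $k$, the wait for an encounter at stock $i$ is an exponential variable $E_{k,i}$ of rate $\rho i$. The sums $D_k=\sum_{i=m_\theta+1}^mE_{k,i}$ are independent copies of $D$, and visit $k$ lasts at most $D_k$ plus its overstay.

Regrowth is sampled on arrival, using a uniform variable $\xi_k\in[0,1]$ at arrival $k$. A patch that was left below capacity a time $s$ earlier is still below capacity with probability at least $e^{-rs}$. We arrange that it is so whenever $\xi_k<e^{-rs}$.

Let $\mathcal F_k$ be generated by the landscape, the policy's randomization and all variables with visit index below $k$. It determines the place and time of arrival $k$. For the lower bounds we let the forager make visits of zero duration after time $T$, so that every visit is defined.

\begin{lemma}\label{return}
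For any policy, with or without a map, and any $k,n\ge1$, the following has probability at least $e^{-r-\kappa n}$ given $\mathcal F_k$: visits $k,\dots,k+n$ either go to distinct patches or waste at least $w$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the first of these visits that repeats the patch of an earlier one among them, and let $\sigma=k+n$ if there is none. Given all variables other than the $\xi_i$, the event $\{\sigma=l\}$ depends only on $\xi_1,\dots,\xi_{l-1}$. So $\xi_\sigma$ is uniform conditionally on $\mathcal F_k$ and all the $D_i$. Put
\[
s^*=1+\sum_{i=k+1}^{k+n}(\tau+D_i).
\]
By Eq.~(\ref{kappa}), the event $\{\xi_\sigma<e^{-rs^*}\}$ has probability $e^{-r-\kappa n}$ given $\mathcal F_k$. Suppose it occurs, that there is a repeat, and that the waste is less than $w$. The patch of visit $\sigma$ is then high and was left below capacity at most $s^*$ earlier. It is therefore not full on arrival, which wastes at least $w$, a contradiction.
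\end{proof}

\subsection*{Bounds that hold for every policy}

Write $L=L(T)$ and $S=S(T)$. Let $N$ be the number of arrivals by time $T$, and $N_{\rm sh}$ the number of these at shallow patches.

{\em Shallow visits are costly.} If visit $k$ is to a shallow patch, then visits $k,\dots,k+n$ cannot be distinct and also waste less than $w$, since they would trace an $n$-step corridor. By Lemma~\ref{return} they waste at least $w$ with conditional probability at least $e^{-r-\kappa n}$. Each visit belongs to at most $n+1$ such runs, and at most $n+1$ runs with $k\le N$ are unfinished at time $T$. Summing over $k$ and using Eq.~(\ref{waste}),
\begin{equation}
\E\,N_{\rm sh}\le(n+1)e^{r+\kappa n}(L/w+1). \label{shallow}
\end{equation}

{\em There are many visits.} Overstay and excess flight time both produce waste at rate at least $w$, so
\[
T\le\sum_{k=1}^{N+1}(\tau+D_k)+W(T)/w .
\]
With $\delta=1/[3(\tau+\E D)]$, the inequalities of Chebyshev and Markov give
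\begin{equation}
\Prob(N<\delta T)\le C(L+1)/T. \label{many}
\end{equation}
If no deep patch is visited then $N_{\rm sh}=N$. Eqs.~(\ref{shallow}) and~(\ref{many}) therefore imply
\begin{equation}
L+1\ \ge\ \frac{Te^{-\kappa n}}{Cn}\ \Prob(\text{no deep patch is visited by time }T). \label{master}
\end{equation}
These three bounds hold with or without a map. The next two assume there is none.

{\em New patches are costly.} At a first arrival the patch's capacity is independent of the history. With probability $1-p$ it is not high and the arrival wastes at least $w$. Hence
\begin{equation}
\E\,S\le\frac{L}{(1-p)w}. \label{new}
\end{equation}

{\em Adaptive search gains little.} Let $M\le\infty$, and let $A$ consist of the first $\min(S,M)$ distinct patches visited. Whether $x$ is deep depends only on the capacities in the square $Q_x=x+[-n,n]^2$. Whether $A$ meets $Q_x$ does not depend on those capacities, since the forager observes nothing about them before its first arrival there. The two events are independent, so
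\begin{equation}
\E\,\#\{x\in A:x\text{ is deep}\}\le a_n\sum_x\Prob(A\cap Q_x\ne\emptyset)\le(2n+1)^2a_n\,\E\min(S,M). \label{deep}
\end{equation}

\subsection*{Lower bounds on the loss}

{\em Theorem~\ref{main} for $p<p_c$.} Take $n=\lceil n_T\rceil$, so that $a_n=T^{-\alpha+o(1)}$ and $Te^{-\kappa n}=T^{\alpha+o(1)}$. Suppose $L\le T^{\alpha-\varepsilon}$ along a sequence of lifetimes. By Eqs.~(\ref{new}) and~(\ref{deep}), the probability of visiting a deep patch tends to zero. Eq.~(\ref{master}) then gives $L\ge T^{\alpha-o(1)}$, a contradiction.

{\em The logarithmic bound, for every $p$.} Take $n=\lceil(\log T)/(2\kappa)\rceil$ and divide the visits into consecutive blocks of $n+1$. Let $J$ count the blocks whose first arrival is by time $T$ and whose predecessors each contain a repeated patch. Whether a block is counted is determined before its first arrival. At most one counted block has distinct patches, and at most $W(T)/w+1$ waste $w$ or more. Lemma~\ref{return} gives
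\[
\E J\le e^{r+\kappa n}(L/w+2).
\]
If $S\le n$ then $J\ge N/(n+1)$. With Eq.~(\ref{many}) this yields $\Prob(S\le n)\le Cn(L+1)/\sqrt T$. For large $T$, either $L\ge T^{1/4}$ or $\E S\ge n/2$. By Eq.~(\ref{new}), $L\ge(\log T)/C$ in both cases. This argument does not use the positions of the patches.

{\em Theorem~\ref{info}(a).} Take $n=\lceil(\beta+\varepsilon)(\log T)/c\rceil$. By Eq.~(\ref{deep}), a deep patch is visited with probability at most $T^{-\varepsilon+o(1)}$. Eq.~(\ref{master}) gives $L\ge T^{1-(\beta+\varepsilon)\kappa/c-o(1)}$ for every small $\varepsilon>0$.

{\em Theorem~\ref{info}(b).} Let $p<p_c$, $\alpha'=c/(c+2\kappa)$ and $n=\lceil2(\log T)/(c+2\kappa)\rceil$. Then $a_n=T^{-2\alpha'+o(1)}$ and $Te^{-\kappa n}=T^{\alpha'+o(1)}$. For small $\varepsilon>0$, with probability tending to one the disc of radius $Y=T^{\alpha'-\varepsilon}$ about the origin contains no deep patch.

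Suppose this holds and the forager arrives outside the disc by time $T$. Erase cycles from its route up to the first such arrival, and divide the remaining flights into consecutive groups of $n$. Each full group starts at a shallow patch and passes through distinct patches. It thus involves a patch that is not high or a flight between non-neighbors. Each of these wastes at least $w$ and belongs to at most two groups, so there are at most $n(2W(T)/w+1)$ flights. Their lengths in excess of one sum to at most $W(T)/(R\tau)$. Hence $Y\le Cn(W(T)+1)$.

If $L\le T^{\alpha'-2\varepsilon}$ along a sequence of lifetimes, Markov's inequality now shows that the probability of visiting a deep patch tends to zero. Eq.~(\ref{master}) gives $L\ge T^{\alpha'-o(1)}$, a contradiction.

\subsection*{Range and core area}

We prove Theorem~\ref{range}. Let $p<p_c$. The upper bound on $S$ follows from Eq.~(\ref{new}) and Markov's inequality.

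Take $n=\lceil(1-\varepsilon)n_T\rceil$. Eq.~(\ref{shallow}) gives $\E N_{\rm sh}\le T^{1-\varepsilon(1-\alpha)+o(1)}$, and $N\ge\delta T$ with probability tending to one by Eq.~(\ref{many}). So the fraction of visits that go to deep patches tends to one in probability. By Eqs.~(\ref{new}) and~(\ref{deep}), the expected number of deep patches visited is at most $T^{\alpha\varepsilon+o(1)}=o(T^\varepsilon)$. The same bounds at $\lceil(1+\varepsilon)n_T\rceil$ show that a patch of at least that depth is visited with probability at most $T^{-\alpha\varepsilon+o(1)}$. This proves (b).

Now apply Eq.~(\ref{deep}) with $n=\lceil(1-\varepsilon)n_T\rceil$ and $M=\lfloor T^{\alpha-\varepsilon}\rfloor$. One of the first $M$ patches visited is deep with probability at most $T^{-\varepsilon(1-\alpha)+o(1)}$. Some deep patch is visited with probability tending to one, so $\Prob(S>M)\to1$, which completes (a).

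The statement for $p>p_c$ follows from Eq.~(\ref{new}) and the bound $\E S\ge n/2$ in the proof of the logarithmic bound. \qed

\subsection*{Feeding on a loop}

\begin{lemma}\label{looplem}
Suppose the forager is on a known loop of at least $n\ge4$ patches, with arbitrary stocks. Let it fly $n$ steps along the loop without feeding and then continue around it, leaving each patch after $m-m_\theta$ chunks or after a time $H=\kappa n/\rho$, whichever comes first. Its expected waste through the first $v$ feeding visits is at most $Cn(1+ve^{-\kappa n})$.
\end{lemma}

\begin{proof}
The flights without feeding waste at most $Cn$. A feeding visit wastes nothing if the patch is full and the count is reached in time, and at most $2R\tau+RH\le Cn$ otherwise. In a full patch the time limit is reached with probability $\Prob(D>H)\le me^{-\rho H}=me^{-\kappa n}$. It remains to bound the chance that a patch is not full.

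The first $n$ feeding visits go to distinct patches, each rested for at least $n\tau$. Missing chunks in these contribute at most $Cn^2e^{-r\tau n}\le C$ to the expected waste.

Every later visit directly follows $n-1$ feeding visits to other patches. A lower stock only slows encounters, so given the past each of those lasts stochastically at least $\min(D,H)$. Also
\[
\E\,e^{-r(\tau+\min(D,H))}\le e^{-\kappa}+me^{-\kappa n}.
\]
If $s$ is the time since the patch was last left, the chance that it is not full is therefore at most
\[
m\,\E\,e^{-rs}\le m\big(e^{-\kappa}+me^{-\kappa n}\big)^{n-1}\le Ce^{-\kappa n}.
\]
Summing over visits proves the lemma.
\end{proof}

\subsection*{Policies that attain the bounds}

By Eq.~(\ref{waste}) it suffices to bound the expected waste.

{\em The single policy of Theorem~\ref{main}.} The tests and connecting flights of round $j$ take time at most $CjM_j$. By Lemma~\ref{looplem} with $n=n_j\le M_j$, the feeding in that round has expected waste at most $CM_j$. So the first $j$ rounds together have expected waste at most $CjM_j$.

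Fix $\varepsilon>0$, put $n=\lceil n_T\rceil$, and let $j$ be the first round with $M_j\ge T^{\alpha+\varepsilon}$. For any fixed $p'<p$ and large $T$, the patches tested in this round are certified with probability at least $p'$, by Eq.~(\ref{cert}). Choose $p'$ close to $p$. By Eq.~(\ref{search}) and the continuity of $c$, we have $n_j\ge n$ except with probability at most $\exp(-T^{\varepsilon/2})$. When $n_j\ge n$ and $T$ is large, round $j$ lasts at least
\[
\tau M_je^{\kappa n}/n\ge\tau T^{1+\varepsilon}/n>T.
\]
Since $W(T)\le CT$ in any case,
\[
\E W(T)\le CT^{\alpha+\varepsilon}\log T+CT\exp(-T^{\varepsilon/2}).
\]
This holds for every $\varepsilon>0$ and every $p$, which proves Eq.~(\ref{alpha}).

{\em Connected landscapes.} We detour around bad clusters, an idea familiar from routing in faulty grids~\cite{angel}. Let $p>p_c$, fix a test time $h$ with $p_h>p_c$, and take $n=\lceil2(\log T)/\kappa\rceil$. We may regard the test outcomes of all patches as drawn in advance.

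Let $\Gamma$ be a horizontal segment of $n$ patches starting at the origin. Let $Z$ consist of $\Gamma$ and everything reachable from it through uncertified patches in the matching lattice. By (F1) and (F2), $\E|Z|\le Cn$. A depth-first search tests $Z$ and all its neighbors in time at most $C|Z|$. Every outside neighbor of $Z$ is certified. By (F3) these neighbors contain a loop surrounding $\Gamma$, which has at least $n$ patches and lies within distance $C|Z|$. Lemma~\ref{looplem} bounds the total expected waste by $Cn(1+Te^{-\kappa n})=O(\log T)$. This completes Theorem~\ref{main}. If all patches are a time $\tau$ apart, testing until $n$ are certified gives the same bound for every $p$.

{\em Restricted range.} For $\beta=0$, staying at the origin loses at most $RT$. For $\beta>0$, test the largest centered square with at most $T^\beta$ patches, using a large fixed test time. Let $n=\lfloor(\beta-\varepsilon)(\log T)/c\rfloor$ with $0<\varepsilon<\beta$. By Eq.~(\ref{search}), a certified loop of at least $n$ patches is found except with probability at most $\exp(-T^{\varepsilon/2})$. By Lemma~\ref{looplem} the loss is at most $CT^\beta+T^{1-(\beta-\varepsilon)\kappa/c+o(1)}$. Since $\beta\le\alpha\le1-\beta\kappa/c$, this proves Theorem~\ref{info}(a).

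{\em With a map.} For $p<p_c$, take $\alpha'$ and $n$ as in the lower bound. Eq.~(\ref{search}), applied to the high patches themselves, gives a loop of at least $n$ patches within distance $T^{\alpha'+\varepsilon}$ of the origin, except with probability at most $\exp(-T^\varepsilon)$. Flying straight to it and applying Lemma~\ref{looplem} loses at most $CT^{\alpha'+\varepsilon}$ for large $T$.

For $p>p_c$, go to the nearest patch of an infinite high cluster and follow an infinite corridor under the count rule. Nothing is wasted along the corridor, so we need only show that the distance to it has finite mean. Suppose no infinite high cluster meets $[-u-1,u+1]^2$. Apply (F3) to the union of $[-u,u]^2$ and the high clusters adjacent to it. This gives a matching-lattice cycle of patches that are not high, surrounding the square. The cycle passes through some $(i,0)$ with $i>u$ and has at least $i$ sites. By (F1) and (F2) this has probability exponentially small in $u$, which completes Theorem~\ref{info}(b). \qed

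\subsection*{The deterministic model}

Replace $\rho j$ by $\lambda$ and set $V(\lambda)=\rho^{-1}\int_0^\lambda(1-R/u)_+\,du$. Then $V(\lambda_H)=R\tau$ and $G+\Phi+W=Rt$ identically, so Eq.~(\ref{waste}) holds. By convexity of $V$, arriving at rate $\lambda_H-d$ wastes at least $dR\tau/\lambda_H$. Overstay is now time spent at $\lambda\le R$. A visit with overstay $U$ lasts at most $\bar T+U$ and wastes at least
\[
R\int_0^U(1-e^{-\rho u})\,du\ge\min(U,U^2)/C.
\]
Thus $T\le(N+1)(\tau+\bar T+1)+CW(T)$, which gives Eq.~(\ref{many}) with a new $\delta$.

In place of Lemma~\ref{return}, any $n+1$ consecutive visits that repeat a patch waste at least $e^{-\kappa n}/C$. This is immediate if some flight joins non-neighbors, some departure occurs at a rate above $(\lambda_H+R)/2$, or some overstay exceeds $1/(n+1)$. Otherwise the repeated patch has rested for at most $n(\bar T+\tau)+1$. Its rate on arrival is then at least $\frac12(\lambda_H-R)e^{-r-\kappa n}$ below $\lambda_H$, which gives the claim.

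In place of Lemma~\ref{looplem}, let the forager stay exactly $\bar T$ in each patch of a loop of at least $n$ patches. After the first $n$ visits, each arrival rate is within $\lambda_He^{-\kappa(n-1)}$ of the cap, so each visit wastes at most $Ce^{-\kappa n}$.

{\em Finitely many types.} Arriving at a patch that is not high wastes at least a positive constant. The bound on repeats therefore gives $\E N_{\rm sh}\le Cne^{\kappa n}(L+1)$ and $\E J\le Ce^{\kappa n}(L+1)$. Eqs.~(\ref{master})--(\ref{deep}) hold as before, up to constants, and patches are certified on entry. The proofs above use nothing else about feeding, so Theorem~\ref{det}(a) follows.

{\em Continuous quality.} Given $n$, call a patch high if its cap exceeds $\lambda_H-e^{-\kappa n}$. This has probability $p=e^{-(b+o(1))\kappa n}$. Any $n+1$ consecutive visits starting at a shallow patch still waste at least $e^{-\kappa n}/C$, with $C$ independent of $n$, so Eqs.~(\ref{master}) and~(\ref{deep}) hold. Write $n_0=\sqrt{(\log T)/(b\kappa)}$.

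For the lower bound take $n=\lceil(1+\varepsilon)n_0\rceil$. Then $a_n\le(4p)^n=T^{-(1+\varepsilon)^2+o(1)}$. Since $S\le T/\tau$, the probability of visiting a deep patch tends to zero, and $L+1\ge Te^{-\kappa n}/(Cn)$.

For the upper bound take $n$ even with $n\sim(1-\varepsilon)n_0$. A given $2\times(n/2)$ rectangle is a loop of high patches with probability $p^n=T^{-(1-\varepsilon)^2+o(1)}$. Surveying a square of about $T^{1-\varepsilon}$ patches finds one except with probability $o(1/T)$. Feeding on it wastes at most $Ce^{-\kappa n}$ per visit after the first lap, so $L\le CT^{1-\varepsilon}+CTe^{-\kappa n}$. Since $\kappa n_0=\sqrt{(\kappa/b)\log T}$, letting $\varepsilon\to0$ proves Theorem~\ref{det}(b). \qed

\end{document}
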